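# Hadamard Stencil Gradient: Numerical Differentiation of Any Order at the Cost of Forward Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite difference gradient of order $p$ in $d$ variables takes about $pd$ function evaluations, against $d+1$ for forward differences. We show that this price of accuracy disappears, to leading order, when the Hessian is sparse. If the graph of the Hessian has chromatic number $\chi$, then any difference formula with rational weights can be reproduced exactly, along all $d$ coordinates, from $d+O(\sqrt{d\chi})$ values of the scalar function at real points. Every fixed order therefore costs $d+o(d)$ evaluations whenever the Hessian has $o(d^2)$ nonzero entries. The count is sharp for formulas with the usual coordinatewise error bound: the worst case over such graphs is $d+\chi$ for order two and $d+\Theta(\sqrt{d\chi})$ for every higher order. The smaller sample set also amplifies noise less. For banded Hessians, and for all patterns with bounded $\chi$, it attains the minimax mean squared error over all adaptive methods up to a constant.

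## 1. Introduction

When a simulation or experiment returns only a noisy scalar, its gradient has to be assembled from function values. Forward differences use $d+1$ values, which is the least that determines an affine function. Central differences are more accurate and use $2d$, and the standard fourth-order formula uses $4d$. If evaluations are expensive, accuracy and cost thus appear to be in direct conflict.

Lengyel, Parpas, Kantas and Jennings [13] challenged this trade-off with the curvature aligned simplex gradient (CASG). Given the Hessian, CASG uses a Hadamard matrix to place $d$ points around the base point so that they all have the same second-order Taylor term. In their experiments it often comes close to central differences at half the cost. They leave the design of sample sets for central-difference type estimators open.

Their work suggests a general question: how many evaluations does each order of accuracy require if the sample set is chosen well? We answer it in terms of the sparsity of the Hessian. The idea is to make all unwanted Taylor terms, of every degree, fall into a small subspace of the data. No value of any derivative has to be known.

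### 1.1. Related Works

Regular simplex constructions obtain second-order gradients from about $2d$ points [8]. Two-level designs, which go back to Hotelling [12] and Plackett and Burman [15], were applied to noisy gradients in [4]. For an additive function, obtaining central differences from $d+1$ runs is a classical weighing problem, and we claim no novelty for that case. Higher orders need more levels. Main-effect plans with $r$ levels [1] estimate every contrast of every variable, so they need at least $(r-1)d+1$ runs. Like those plans we build many levels out of two-level columns, but we keep only one contrast per variable estimable.

Graph colouring has long been used to estimate sparse Jacobians and Hessians [9, 7]. These methods read several outputs from each evaluation, as do methods that observe the separate terms of a partially separable function [11]. With a single output one can fit a sparse polynomial model [3]. A model of degree $p$, however, has more than $pd$ coefficients even for an additive function.

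Akhavan and Tsybakov [2] treat additive functions with randomized kernel estimators. There the influence of the other coordinates cancels in expectation and remains in the variance, and their optimal optimization rate is proved for budgets of at least $d^{(p+1)/2}$. In our construction this influence cancels exactly.

Our techniques have relatives in coding theory and combinatorics. The product structure resembles the cube scheme for private information retrieval [6], and square-root redundancy occurs for the codes of [10]. Our square-root lower bound adapts the componentwise product argument of Rao and Vardy [16], who note that Wootters obtained similar results. The link between integer relations and low-rank matrices with few distinct entries is due to Bukh [5].

### 1.2. Contributions

- We introduce the Hadamard Stencil Gradient (HSG). Theorem 4 shows that it reproduces any rational difference formula from $d+O(\sqrt{d\chi})$ evaluations, and gives matching lower bounds.
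- We extend HSG in three directions.
  - For real weights, the cost per variable is the dimension of their span over $\mathbb Q$, whatever the number of nodes (Proposition 8).
  - On graphs of bounded degree, higher derivatives also cost asymptotically one evaluation each (Proposition 9).
  - For exact values of analytic functions, the sparsity pattern need not be known (Proposition 10).
- We analyse the effect of noise. For banded Hessians, Theorem 11 gives the smallest noise error with its sharp constant. Theorem 12 shows that the minimax rate is already reached at a budget of $d+O(\sqrt{d\chi})$.

### 1.3. Outline

Section 2 describes the model, and Section 3 formulates the search for the smallest sample set. Section 4 contains the main theorem and the algorithm. Section 5 gives the extensions and Section 6 treats noise. The remaining proofs are in Appendix A.

### 1.4. Notation

The gradient is estimated at the origin. We write $e_i$ for the standard basis vectors and $f_i(t)=f(te_i)$. The Frobenius norm is $\|\cdot\|_F$, the entrywise product is $\circ$, and $\mathbb F_2$ is the field with two elements. A Hadamard matrix is a square $\pm1$ matrix with orthogonal columns. We number its rows and columns from zero and take column zero to be all ones.

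For a graph $G$ on $\{1,\dots,d\}$, $\chi$ is the chromatic number, $\omega$ the size of a largest clique, and $\kappa$ the least number of cliques that partition the vertices. Constants $C$ may change from line to line and do not depend on $d$ or $G$.

## 2. Problem Statement and Set-Up

### 2.1. Black Box Evaluation and Sparsity

Let $\mathcal F_G$ be the space of smooth $f:\mathbb R^d\to\mathbb R$ such that $\partial_i\partial_jf\equiv0$ whenever $i\ne j$ are not adjacent in $G$. It contains every smooth function of the variables of a clique.

**Assumption 1.** The function lies in $\mathcal F_G$, and a colouring of $G$ with $\chi$ colours is known.

**Assumption 2.** An evaluation at $x$ returns $\tilde f(x)=f(x)+\epsilon$. The errors are independent, with mean zero and variance $\sigma^2$.

Our upper bounds hold for any proper colouring, with $\chi$ replaced by its number of colours. A tridiagonal Hessian has $\chi=2$. A graph with $E$ edges has $\binom\chi2\le E$, so $E=o(d^2)$ implies $\chi=o(d)$.

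**Lemma 1.** If $f\in\mathcal F_G$ and $x$ is supported on an independent set $I$, then
$$f(x)=f(0)+\sum_{i\in I}\big(f_i(x_i)-f(0)\big).$$

*Proof.* On $\mathbb R^I$ the derivative $\partial_if$ depends only on $x_i$. The two sides thus have the same gradient there, and they agree at zero. ∎

### 2.2. Stencils and Gradient Formulas

A **stencil** is a functional $\Lambda\phi=\sum_jc_j\phi(t_j)$ with finitely many distinct nodes $t_j\in[-1,1]$ and nonzero weights that sum to zero. We put $\|\Lambda\|=\sum_j|c_j|$. The stencil has **order** $p$ if $\Lambda\phi=\phi'(0)$ for all polynomials of degree at most $p$. It is **rational** if $c$ is a real multiple of an integer vector. Differentiating the Lagrange interpolant at $p+1$ rational nodes gives a rational stencil of order $p$.

A **formula** consists of a **sample set** $x^1,\dots,x^N\in[-1,1]^d$ and a **weight matrix** $W\in\mathbb R^{d\times N}$. At step size $h$ it returns
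$$g^h(f)=h^{-1}W\big(f(hx^s)\big)_{1\le s\le N}.$$
We write $g=g^1$. The formula **reproduces** the stencils $\Lambda_1,\dots,\Lambda_d$ if $g_i(f)=\Lambda_if_i$ for all $i$ and all $f\in\mathcal F_G$. If they all equal $\Lambda$, we say that it reproduces $\Lambda$. Since $\mathcal F_G$ is invariant under dilation, $g_i^h(f)$ is then exactly the usual difference quotient $h^{-1}\sum_jc_jf(ht_je_i)$.

## 3. Optimization Problem for the Smallest Sample Set

Under Assumption 2, the mean squared error of a formula splits into an approximation error and a noise error:
$$\mathbb E\|g^h(\tilde f)-\nabla f(0)\|_2^2=\|g^h(f)-\nabla f(0)\|_2^2+\frac{\sigma^2}{h^2}\|W\|_F^2. \tag{3.1}$$
We require the approximation error to obey the same bound as for ordinary finite differences, and we minimize $N$.

**Definition 2.** A formula has **order** $p$ if there is a constant $A$ such that, for all $f\in\mathcal F_G$, all $i$ and all $h>0$,
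$$|g_i^h(f)-\partial_if(0)|\le Ah^p\max_{|t|\le h}|f_i^{(p+1)}(t)|. \tag{3.2}$$
We let $N_p(G)$ be the least number of points in a formula of order $p$.

The next proposition turns this into an algebraic problem.

**Proposition 3.** A formula has order $p$ if and only if it reproduces some stencils $\Lambda_1,\dots,\Lambda_d$ of order $p$. One may then take $A=\max_i\|\Lambda_i\|/(p+1)!$.

*Proof.* Sufficiency and the value of $A$ follow from Taylor's theorem. Conversely, define $\Lambda_i\phi$ by applying $g_i$ to $x\mapsto\phi(x_i)$. By (3.2), this is a stencil of order $p$. The function $f(x)-f_i(x_i)$ lies in $\mathcal F_G$ and vanishes on the $i$th axis, so (3.2) shows that $g_i$ annihilates it. ∎

**Remark 1.** Deterministic adaptive or nonlinear rules do not reduce $N_p(G)$. Run such a rule on $f=0$ with $h=1$. Every $f$ that vanishes at the resulting points receives the output zero. On this subspace, $f\mapsto\partial_if(0)$ is therefore bounded by the seminorm on the right of (3.2). Extend it to $\mathcal F_G$ by the Hahn–Banach theorem. The difference between $\partial_if(0)$ and this extension is a linear combination of the sampled values, and it satisfies (3.2).

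## 4. Hadamard Stencil Gradient

**Theorem 4.** Let $G$ be any graph on $d$ vertices.

1. Every rational stencil $\Lambda$ is reproduced by a formula with
$$N\le d+C\sqrt{d\chi},\qquad \|W\|_F^2\le C\chi\log(2d/\chi),$$
where $C$ depends only on $\Lambda$. In particular, $N_p(G)\le d+C_p\sqrt{d\chi}$ for every $p$. Moreover, $N_2(G)\le d+\chi$.
2. For $p\ge2$ we have $N_p(G)\ge d+(p-1)\omega$.
3. For $p\ge3$ we have $N_p(G)\ge d+\sqrt d$. If $G$ is complete $\chi$-partite with parts as equal as possible, then $N_p(G)\ge d+\sqrt{d\chi/2}$.

Consequently, the largest value of $N_p(G)$ over graphs with chromatic number $\chi$ is
$$d+\chi\quad\text{for }p=2,\qquad d+\Theta_p(\sqrt{d\chi})\quad\text{for every }p\ge3.$$

For a dense Hessian, part 2 gives the familiar count $pd$. For $\chi=o(d)$, every fixed order has the same leading cost as forward differences. Applying a stencil to one coordinate at a time gives $\|W\|_F^2=d\sum_jc_j^2$, so in this regime HSG also has a much smaller noise error.

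### 4.1. Algorithm and Runtime

**Balancing the stencil.** Write $c=z/D$ with $z$ an integer vector and $D>0$, and let $z_+$ be the sum of the positive entries of $z$. Choose $m=2^k\ge z_+$ with $k\ge1$, and put $q=\lfloor m/z_+\rfloor$.

Form a positive and a negative list by entering each node $t_j$ exactly $q|z_j|$ times, according to the sign of $z_j$. Both lists have length $qz_+$. Pad each to length $m$ with the node zero, and index each by $U=\mathbb F_2^k$. Writing $t(0,v)$ and $t(1,v)$ for the two lists, we obtain
$$\Lambda\phi=\frac{\gamma}{2m}\sum_{(\delta,v)\in\mathbb F_2\times U}(-1)^\delta\phi\big(t(\delta,v)\big),\qquad \gamma=\frac{m}{qz_+}\|\Lambda\|. \tag{4.1}$$

**Labels.** For each $u\in U$, take a Hadamard matrix $H_u$ of order $\nu_u$. Let
$$\Gamma=\prod_{u\in U}\{0,\dots,\nu_u-1\},\qquad H(s,a)=\prod_{u\in U}H_u(s_u,a_u)\quad(s,a\in\Gamma).$$
Then $H$ is a Hadamard matrix of order $|\Gamma|$. We call a label $a\in\Gamma$ **free** if its support $\{u:a_u\ne0\}$ is contained in no affine hyperplane of $U$.

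**Levels.** Given $s,a\in\Gamma$, define $b_u\in\mathbb F_2$ by $H_u(s_u,a_u)=(-1)^{b_u}$, and set
$$\lambda(s,a)=\Big(\sum_{u\in U}b_u,\ \sum_{u\in U}b_uu\Big)\in\mathbb F_2\times U. \tag{4.2}$$

> **Algorithm 1: HSG on one cell**
>
> *Input:* an independent set $I$, a step size $h$, and matrices $H_u$ that provide at least $|I|$ free labels.
>
> 1. Give the variables $i\in I$ distinct free labels $a(i)$.
> 2. For each $s\in\Gamma$, set $x_i^s=t(\lambda(s,a(i)))$ for $i\in I$ and $x_i^s=0$ otherwise.
> 3. Evaluate $y(s)=\tilde f(hx^s)$ for each $s\in\Gamma$.
> 4. For each $i\in I$, return $\dfrac{\gamma}{h|\Gamma|}\displaystyle\sum_{s\in\Gamma}H(s,a(i))\,y(s)$.

The full method splits each colour class into cells, as in Proposition 6 below, and runs Algorithm 1 on each. This follows the subdivision into powers of two in [13]. If the $H_u$ are Sylvester matrices, then $b_u$ is the parity of the bitwise AND of $s_u$ and $a_u$. Step 4 is then one fast Walsh–Hadamard transform, so the gradient is recovered from the data in $\mathcal O(N\log N)$ operations.

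### 4.2. Intuition and a First Example

Take $m=2$. The node used by a variable with label $(a_0,a_1)$ depends on two signs, $\varsigma_0=H_0(s_0,a_0)$ and $\varsigma_1=H_1(s_1,a_1)$. Its contribution to the data is therefore a combination of $1$, $\varsigma_0$, $\varsigma_1$ and $\varsigma_0\varsigma_1$. The coefficient of $\varsigma_0\varsigma_1$ is a multiple of the stencil, and it appears in column $(a_0,a_1)$ of $H$. The other terms appear in columns $(0,0)$, $(a_0,0)$ and $(0,a_1)$. There are only about $2\sqrt d$ columns of these types. Unwanted terms from many variables are mixed in them, and we never need to separate those terms.

The map (4.2) keeps this property for any number of nodes. It relies on the weights of the first-order Reed–Muller code: a nonconstant affine function on $U$ equals one on exactly half of $U$.

For an example with $m=4$, put $S=\{3,4,5,-6\}$. Since $3^3+4^3+5^3=6^3$, the stencil
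$$\Lambda\phi=\frac12\sum_{r\in S}\big(\phi(r/6)-\phi(-r/6)\big)$$
has order four. A label is free when at least three of its four entries are nonzero, which gives $(\nu-1)^4+4(\nu-1)^3$ free labels if all $\nu_u=\nu$. For an additive function we obtain the following counts.

| $\nu$ | Variables | Forward differences | HSG, order four | Usual order four |
|---|---|---|---|---|
| 4 | 189 | 190 | 256 | 756 |
| 8 | 3,773 | 3,774 | 4,096 | 15,092 |

**Remark 2.** Suppose that only the Taylor polynomial of $f$ of degree $p$ lies in $\mathcal F_G$. By linearity the error is still $O(h^p)$, although the constant may now depend on $d$. For $p=2$, this holds with the edgeless graph in an eigenbasis of the Hessian. The eigenvectors used by CASG thus suffice for an $O(h^2)$ error from $d+1$ evaluations.

### 4.3. Proof of Theorem 4

The proof rests on three propositions, which are proved in Appendix A.1.

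**Proposition 5.** Let $\mathcal L$ be a set of free labels, and let $F_a:\mathbb F_2\times U\to\mathbb R$ be arbitrary for $a\in\mathcal L$. If $y(s)=y_0+\sum_{a\in\mathcal L}F_a(\lambda(s,a))$, then for every $a\in\mathcal L$,
$$\frac1{|\Gamma|}\sum_{s\in\Gamma}H(s,a)y(s)=\frac1{2m}\sum_{\delta,v}(-1)^\delta F_a(\delta,v).$$
If $\max_u\nu_u\le2\min_u\nu_u$, then at least $|\Gamma|-B\sqrt{|\Gamma|}$ labels are free, where $B=2m\,2^{m/4}$.

**Proposition 6.** An independent set of $n$ variables can be split into cells $j=0,1,\dots$ on which Algorithm 1, with Sylvester matrices, uses $M_j$ points, where
$$\sum_jM_j\le n+C\sqrt n,\qquad M_j\le C(3/4)^jn.$$
Here $C$ depends only on $m$.

**Proposition 7.** Consider a formula of order $p\ge2$ with $N$ points. Then $N\ge d+(p-1)\omega$. If $p\ge3$, and $V_1,\dots,V_r$ are disjoint vertex sets such that $G$ contains all edges between different sets, then
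$$N\ge d+\sum_{l=1}^r\sqrt{|V_l|}.$$

*Proof of Theorem 4.* Take $h=1$ and no noise. By Lemma 1, the data in Algorithm 1 have the form required in Proposition 5, with
$$F_{a(i)}(\delta,v)=f_i(t(\delta,v))-f(0).$$
By (4.1), the algorithm returns $\Lambda f_i$.

Let $n_1,\dots,n_\chi$ be the sizes of the colour classes. Proposition 6 and the Cauchy–Schwarz inequality give
$$N\le d+C\sum_l\sqrt{n_l}\le d+C\sqrt{d\chi}.$$
In a cell with $M_j$ points, each row of $W$ has squared norm $\gamma^2/M_j$, and there are at most $M_j$ rows. The cell thus contributes at most $\gamma^2$ to $\|W\|_F^2$. The second bound of Proposition 6 shows that class $l$ has at most $C\log(2n_l)$ cells. Concavity of the logarithm gives the bound on $\|W\|_F^2$.

For $p=2$ and a colour class $I$, sample $x=-\sum_{i\in I}e_i$ and the points $x+2e_i$ for $i\in I$. Lemma 1 gives $f(x+2e_i)-f(x)=f_i(1)-f_i(-1)$. This reproduces central differences from $d+\chi$ points.

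Part 2 is the first claim of Proposition 7. For part 3, apply its second claim to the single set $\{1,\dots,d\}$, and then to the $\chi$ parts, each of which has size at least $\lfloor d/\chi\rfloor\ge d/(2\chi)$. ∎

## 5. Extended Hadamard Stencil Gradient

So far we have considered rational weights, first derivatives and a known pattern. We relax these conditions in turn. The proofs are in Appendix A.2.

**Real weights.** For a general stencil, the leading cost is an arithmetic invariant.

**Proposition 8.** Let $\tau$ be the dimension over $\mathbb Q$ of the span of the weights of $\Lambda$. The least number $N$ of points in a formula that reproduces $\Lambda$ satisfies
$$\tau d\le N\le\tau d+C\sqrt{d\chi},$$
where $C$ depends only on $\Lambda$.

**Higher derivatives.** Fix univariate difference formulas with rational weights and accuracy $O(h^p)$ for the derivatives of orders $1,\dots,r$. Their tensor products give difference quotients for $\partial^\alpha f(0)$. Only multi-indices supported on cliques matter, since the other derivatives vanish.

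**Proposition 9.** Let $G$ have maximum degree at most $\Delta$. Take $n$ distinct multi-indices supported on cliques, with $1\le|\alpha|\le r$. Their difference quotients can be reproduced exactly on $\mathcal F_G$ from $n+C\sqrt n$ evaluations, where $C$ depends only on $\Delta$ and the univariate formulas.

**Unknown pattern.** With exact values, suitable groups of variables can be found by random trial.

**Proposition 10.** Let $\Lambda$ be rational and $d\le E\le d^2$. There is a randomized algorithm that, given $E$ and exact values of any real analytic $f$, returns $(\Lambda f_i)_{i\le d}$ almost surely. If $f\in\mathcal F_G$ for some unknown graph with at most $E$ edges, its expected number of evaluations is at most
$$d+Cd\,(E/d^2)^{1/5},$$
where $C$ depends only on $\Lambda$.

## 6. Noise and Minimax Optimality

All formulas that reproduce a given stencil have the same approximation error. By (3.1), minimizing the mean squared error among them means minimizing $\|W\|_F$. The proofs for this section are in Appendix A.3.

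**Theorem 11.** Let $\Lambda$ be rational and $\eta>0$. For every $G$, there is a formula that reproduces $\Lambda$ with
$$N\le(1+\eta)d+C\chi,\qquad \|W\|_F^2\le(1+\eta)\chi\|\Lambda\|^2,$$
where $C$ depends only on $\Lambda$ and $\eta$. Conversely, if zero is not a node of $\Lambda$, then every formula that reproduces $\Lambda$ satisfies
$$\|W\|_F^2\ge\frac{d^2}{\kappa N}\|\Lambda\|^2.$$

A banded pattern has $\kappa=\lceil d/\chi\rceil$. If also $\chi=o(d)$, the smallest noise error attainable with $d+o(d)$ evaluations is therefore $(1+o(1))\chi\|\Lambda\|^2\sigma^2/h^2$ for such a stencil.

We now allow arbitrary estimators. Let $\mathcal R_N$ be the infimum, over all adaptive randomized algorithms with at most $N$ evaluations, of the largest mean squared error over
$$\{f\in\mathcal F_G:\ |\partial_i^{p+1}f(x)|\le L\text{ for all }x\text{ and }i\}.$$

**Theorem 12.** Let the noise be Gaussian, and let $N\ge d+C_p\sqrt{d\chi}$ with $C_p$ as in Theorem 4. There is a constant $C$, depending only on $p$, such that
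$$C^{-1}dL^{\frac2{p+1}}\Big(\frac{\sigma^2d}{\kappa N}\Big)^{\frac p{p+1}}\le\mathcal R_N\le C\,dL^{\frac2{p+1}}\Big(\frac{\sigma^2\chi}{N}\Big)^{\frac p{p+1}}.$$
HSG attains the upper bound under Assumption 2 alone.

The bounds match whenever $\kappa\chi=O(d)$. This includes all banded patterns and all patterns with bounded $\chi$. Differences taken one coordinate at a time need $N\ge pd$, and their error bound has $d$ in place of $\chi$.

## 7. Conclusion

For a sparse Hessian, the order of a finite difference gradient affects only the lower-order term in the number of evaluations. In the worst case this term is $\chi$ for central differences and of order $\sqrt{d\chi}$ for every higher order. HSG achieves these counts without changing the truncation error, and it reduces the noise error.

Two questions remain. The constants in our construction grow quickly with the order, and we have not optimized them. Also, our lower bounds on $N$ concern the coordinatewise estimate (3.2). A formula that is merely exact on polynomials may let the error in one component depend on derivatives in other variables. We do not know whether such formulas can have an excess of smaller order than $\sqrt d$.

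## Appendix A: Proofs

### A.1. Proofs for Theorem 4

*Proof of Proposition 5.* Expand each $F_a$ in characters:
$$F_a(\delta,v)=\sum_{(\alpha,\xi)\in\mathbb F_2\times U}\hat F_a(\alpha,\xi)(-1)^{\alpha\delta+\xi\cdot v}.$$
Fix $(\alpha,\xi)$ and put $T=\{u\in U:\alpha+\xi\cdot u=1\}$. Let $a_T$ agree with $a$ on $T$ and be zero elsewhere. At $(\delta,v)=\lambda(s,a)$, the character equals
$$(-1)^{\sum_u(\alpha+\xi\cdot u)b_u}=\prod_{u\in T}H_u(s_u,a_u)=H(s,a_T),$$
because column zero of each $H_u$ is all ones.

If $(\alpha,\xi)=(1,0)$, then $T=U$ and $a_T=a$. In every other case $T$ is empty or an affine hyperplane, so $a_T$ is not free. The constant $y_0$ is a multiple of the column with label zero, which is not free either. Hence
$$y-\sum_{a\in\mathcal L}\hat F_a(1,0)H(\cdot,a)$$
lies in the span of the columns whose labels are not free. Orthogonality gives $|\Gamma|^{-1}\sum_sH(s,a)y(s)=\hat F_a(1,0)$, which is the first claim.

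There are $2m-2$ affine hyperplanes $T$, each of size $m/2$. The number of labels supported in $T$ is $P=\prod_{u\in T}\nu_u$. The condition on the orders gives $P\le2^{m/2}\prod_{u\notin T}\nu_u$, so $P^2\le2^{m/2}|\Gamma|$. Summing over $T$ proves the second claim. ∎

*Proof of Proposition 6.* Every power of two $M$ is a product of $m$ factors from $\{2^l,2^{l+1}\}$ for some $l\ge0$. By Proposition 5, Sylvester matrices therefore give $|\Gamma|=M$ with at least $M-B\sqrt M$ free labels. Fix a power of two $M_*\ge4B^2$, so that $M-B\sqrt M\ge M/2$ for $M\ge M_*$.

Let $n_j$ be the number of variables left before cell $j$, with $n_0=n$. If $n_j\ge M_*$, let $M_j$ be the largest power of two not exceeding $n_j$, and place $\lceil M_j-B\sqrt{M_j}\rceil$ variables in the cell. This is at least $M_j/2>n_j/4$, so $n_{j+1}\le\frac34n_j$. If $0<n_j<M_*$, place all remaining variables in a last cell with $M_j=2M_*$.

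In both cases $M_j\le2M_*n_j\le2M_*(3/4)^jn$. Moreover,
$$\sum_jM_j-n\le B\sqrt n\sum_{j\ge0}(3/4)^{j/2}+2M_*\le8B\sqrt n+2M_*.\qquad∎$$

*Proof of Proposition 7.* By Proposition 3, the formula reproduces stencils $\Lambda_i$ of order $p$. Identify each function with its vector of values on the sample set, and let $Q=\ker W$. Since $W$ maps the coordinate function $x_i$ to $e_i$, we have $\dim Q=N-d$.

*The clique bound.* Let $K$ be a clique. The vectors $x_i^l$ with $i\in K$ and $2\le l\le p$ lie in $Q$. It suffices to show that they are independent.

Suppose that $\sum_{j\in K}P_j(x_j)$ vanishes on the sample set, where each $P_j$ lies in the span of $t^2,\dots,t^p$ and some $P_i\ne0$. Divide $P_i$ by a power of $t$ to get a polynomial $R$ with $R(0)=0$ and $R'(0)\ne0$. Choose a smooth $\psi$ with $\psi(0)=1$ that vanishes at all nonzero coordinates of sample points, and put
$$f(x)=R(x_i)\prod_{j\in K\setminus\{i\}}\psi(x_j)\in\mathcal F_G.$$
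At a sample point where the product is nonzero, we have $x_j=0$ for $j\in K\setminus\{i\}$. There $P_i(x_i)=0$, and so $R(x_i)=0$. Thus $f$ vanishes on the sample set. This contradicts $g_i(f)=\Lambda_iR=R'(0)\ne0$.

*The square-root bound.* Since $\Lambda_it=1$, the stencil $\Lambda_i$ has a nonzero node. By the Vandermonde determinant, there is a least $k_i\ge2$ with $\Lambda_it^{k_i}\ne0$. As $p\ge3$, we have $k_i\ge4$. Hence $x_i^2$ and $x_i^{k_i-2}$ both lie in $Q$, while $W$ maps their product to a nonzero multiple of $e_i$.

Let $Q_l\subseteq Q$ be the span of these two vectors over all $i\in V_l$. Consider the symmetric bilinear map
$$\Phi(y,z)=W(y\circ z).$$
Its values on $Q_l\times Q_l$ span a space of dimension at least $|V_l|$.

If $i\in V_l$ and $j\in V_{l'}$ with $l\ne l'$, then $i$ and $j$ are adjacent. A product of positive powers of $x_i$ and $x_j$ thus lies in $\mathcal F_G$, and it vanishes on every axis. Therefore $\Phi(Q_l,Q_{l'})=0$. It follows that the restriction of $\Phi$ to $Q_l\times Q_l$ descends to the quotient
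$$Q_l\Big/\Big(Q_l\cap\sum_{l'<l}Q_{l'}\Big).$$
If this quotient has dimension $\rho_l$, then $\rho_l^2\ge|V_l|$. Finally,
$$N-d\ge\dim\sum_lQ_l=\sum_l\rho_l\ge\sum_l\sqrt{|V_l|}.\qquad∎$$

### A.2. Proofs for Section 5

*Proof of Proposition 8.* Choose a basis $\beta_1,\dots,\beta_\tau$ over $\mathbb Q$ for the span of the weights. Then $c=\sum_l\beta_lz^{(l)}$ with rational vectors $z^{(l)}$. By independence of the $\beta_l$, each $z^{(l)}$ sums to zero. So $\Lambda$ is a sum of $\tau$ rational stencils, and Theorem 4 gives the upper bound.

For the lower bound, let $y_{ij}\in\{0,1\}^N$ indicate the sample points whose $i$th coordinate is $t_j$. This is the sample vector of $\phi(x_i)$, where $\phi$ is smooth, equals one at $t_j$, and vanishes at all other nodes and sample coordinates. That function is constant on every axis except the $i$th, so $Wy_{ij}=c_je_i$. These vectors span a space of dimension $\tau d$ over $\mathbb Q$, and they lie in $W\mathbb Q^N$. Hence $N\ge\tau d$. ∎

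*Proof of Proposition 9.* Say that two multi-indices conflict if their supports meet or are joined by an edge. Each conflicts with at most $C(\Delta,r)$ others, so they can be split into a bounded number of classes without conflicts.

Within one class, let $w_\alpha$ be vectors supported on the respective supports. As in Lemma 1,
$$f\Big(\sum_\alpha w_\alpha\Big)=f(0)+\sum_\alpha\big(f(w_\alpha)-f(0)\big).$$
Each tensor product formula has rational weights that sum to zero, and only boundedly many weight vectors occur. All these formulas can therefore be written as in (4.1) with a common $m$, with vector nodes $t_\alpha(\delta,v)$ and factors $\gamma_\alpha$. Apply Propositions 5 and 6 to each class, with one label for each $\alpha$ and with $F(\delta,v)=f(t_\alpha(\delta,v))-f(0)$. ∎

*Proof of Proposition 10.* Put $n=\lceil(d^2/E)^{2/5}\rceil\le d$. Permute the variables uniformly at random, and cut them into $\lceil d/n\rceil\le2d/n$ groups of size at most $n$.

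Number the members of each group $I$ in binary. Each digit splits $I$ into two sets $I_0$ and $I_1$. For each split, draw $y$ uniformly from $[-1,1]^I$ and test whether
$$f(y)-f(y_{I_0})-f(y_{I_1})+f(0)=0.$$
If all tests succeed, apply Theorem 4 to the restriction of $f$ to $\mathbb R^I$, with the edgeless graph. Otherwise apply $\Lambda$ to one variable of $I$ at a time.

If all mixed second derivatives of this restriction vanish, the tests succeed and the output is correct. Otherwise some $\partial_i\partial_jf$ is not identically zero on $\mathbb R^I$, and some split separates $i$ from $j$. Its test expression is then a nonzero analytic function of $y$, so the test fails almost surely. This proves correctness.

A successful group costs at most $|I|+C\sqrt n$ evaluations, including the tests, and a failed group costs at most $Cn$. A group can fail only if it contains an edge. Each edge lies within a group with probability at most $n/d$. The expected total is thus at most
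$$d+C\big(d/\sqrt n+En^2/d\big)\le d+Cd\,(E/d^2)^{1/5}.\qquad∎$$

### A.3. Proofs for Section 6

*Proof of Theorem 11.* In (4.1) we have $\gamma\to\|\Lambda\|$ as $m\to\infty$. Fix $m$ with $\gamma^2\le(1+\eta)\|\Lambda\|^2$.

A Hadamard matrix of order $\nu$ exists whenever $\nu-1$ is a prime congruent to $3$ modulo $4$ [14]. By the prime number theorem for arithmetic progressions, the ratio of consecutive such orders tends to one. For a colour class of size $n$, take every $\nu_u$ equal to the least such $\nu$ with $\nu^m-B\nu^{m/2}\ge n$. Then $\nu^m/n\to1$ as $n\to\infty$, so $\nu^m\le(1+\eta)n+C$ for all $n$. Run Algorithm 1 with the whole class as one cell. Each class contributes at most $\gamma^2$ to $\|W\|_F^2$, which proves the upper bounds.

For the converse, let $K$ be a clique. For $i\in K$, let $S_i$ index the sample points with $x_i\ne0$ and $x_j=0$ for all $j\in K\setminus\{i\}$. These sets are disjoint. Choose a smooth $\phi$ with $|\phi|\le1$, $\phi(0)=0$ and $\phi(t_j)=\operatorname{sign}c_j$. With $\psi$ as in the proof of Proposition 7, apply $g_i$ to $\phi(x_i)\prod_{j\in K\setminus\{i\}}\psi(x_j)$. Writing $w_i$ for the $i$th row of $W$, we obtain
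$$\|\Lambda\|\le\sum_{s\in S_i}|W_{is}|\le\|w_i\|_2\sqrt{|S_i|}.$$
Since $\sum_{i\in K}|S_i|\le N$, the Cauchy–Schwarz inequality gives
$$\sum_{i\in K}\|w_i\|_2^2\ge\|\Lambda\|^2|K|^2/N.$$
Now sum over a partition into $\kappa$ cliques and use $\sum_K|K|^2\ge d^2/\kappa$. ∎

*Proof of Theorem 12.* *Upper bound.* Take the formula of order $p$ from Theorem 4, with $N_*\le d+C_p\sqrt{d\chi}\le Cd$ points. Average $R=\lfloor N/N_*\rfloor\ge N/(2Cd)$ independent repetitions. In a cell with $M_j$ points and step size $h$, each component has mean squared error at most
$$A^2L^2h^{2p}+\frac{\gamma^2\sigma^2}{RM_jh^2}.$$
Choose $h^{2p+2}=\sigma^2/(L^2RM_j)$ in this cell. It has at most $M_j$ variables, so its total error is at most
$$CL^{\frac2{p+1}}(\sigma^2/R)^{\frac p{p+1}}M_j^{\frac1{p+1}}.$$
By Proposition 6, the sum of $M_j^{1/(p+1)}$ over a colour class of size $n$ is at most $Cn^{1/(p+1)}$. By concavity, the sum over all classes is at most $C\chi^{p/(p+1)}d^{1/(p+1)}$. Inserting the bound on $R$ gives the claim.

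*Lower bound.* We use Assouad's method [17, Chapter 2]. Fix a partition into $\kappa$ cliques $K$. For $\theta\in\{-1,1\}^d$, define
$$f_\theta(x)=bLh^{p+1}\sum_K\sin\Big(\frac{\theta_K\cdot x_K}{h}\Big)\exp\Big(-\frac{\|x_K\|_2^2}{2h^2}\Big)\in\mathcal F_G.$$
Each variable occurs in only one summand. By the Leibniz rule, there is a $b>0$, depending only on $p$, such that $|\partial_i^{p+1}f_\theta|\le L$. Also, $\nabla f_\theta(0)=\mu\theta$ with $\mu=bLh^p$.

Let $\theta^i$ be $\theta$ with its $i$th sign reversed. The sine is $1$-Lipschitz and $re^{-r}\le1/2$ for $r\ge0$. For every $x$, this gives
$$\sum_i\big(f_\theta(x)-f_{\theta^i}(x)\big)^2\le4\mu^2h^2\sum_K\frac{\|x_K\|_2^2}{h^2}e^{-\|x_K\|_2^2/h^2}\le2\kappa\mu^2h^2.$$
Let $P_\theta$ be the joint law of the algorithm's random seed and observations. The chain rule for Kullback–Leibler divergence, which allows adaptive queries, yields
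$$\sum_i\mathrm{KL}(P_\theta\,\|\,P_{\theta^i})\le N\kappa\mu^2h^2/\sigma^2.$$
Choose $h$ so that the right side equals $d/2$. By the Pinsker and Jensen inequalities, the total variation distance $\mathrm{TV}(P_\theta,P_{\theta^i})$ is then at most $1/2$ on average over $i$.

Guess $\theta_i$ by the sign of the $i$th estimated component. The error probabilities under $P_\theta$ and $P_{\theta^i}$ sum to at least $1-\mathrm{TV}(P_\theta,P_{\theta^i})$. For uniformly random $\theta$, the expected number of wrong signs is therefore at least $d/4$. Each wrong sign adds at least $\mu^2$ to the squared error, so
$$\mathcal R_N\ge\frac{d\mu^2}{4}=\frac d4\,(bL)^{\frac2{p+1}}\Big(\frac{\sigma^2d}{2\kappa N}\Big)^{\frac p{p+1}}.\qquad∎$$
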